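# Low-Density Parity Constraints: A Short Proof of Average Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hashing-based methods for counting and discrete integration become more practical when their parity constraints are short. Ermon, Gomes, Sabharwal, and Selman justified short constraints by proving that they form an Average Universal family of hash functions. We give a shorter proof of this theorem, for all parameters and with no loss in the bound. It needs only the symmetry of a fair coin and the pigeonhole principle, and it never computes the distribution of a sparse parity. The same proof covers constraints with a hard limit on their length. We also derive the resulting 16-approximation for discrete integration directly.

## 1. Introduction

Counting the solutions of a formula and evaluating a partition function both require summing over exponentially many configurations. Hashing-based algorithms replace such a sum with a small number of search or optimization problems, each restricted by random parity constraints (Valiant & Vazirani, 1986; Ermon et al., 2013). Dense constraints give pairwise independence but are hard for solvers. Sparse constraints are easier, but they tend to send nearby configurations to the same cell.

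Ermon et al. (2014) showed that this correlation need only be controlled on average over the pairs in a large set. Their main result (Theorem 3 of that paper) bounds the average for matrices with independent Bernoulli entries. Following MacKay (1999), they compute the exact joint law of two hash values from a random walk on the hypercube. They then maximize the resulting formula, first over the two values and then over the distance profile of the set.

Later analyses also start from exact collision probabilities. Zhao et al. (2016) study the asymptotics of the bound. Achlioptas & Theodoropoulos (2017) extend the maximization over profiles to other ensembles, and Meel & Akshay (2020) replace it with isoperimetric inequalities to obtain stronger variance estimates. The shortest earlier route we know is the original one, with the random walk replaced by the classical formula for the parity of independent bits (Gallager, 1963).

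We bypass the exact law. A sparse constraint is a dense constraint on a random subset of the variables, so it hashes two points independently unless the subset misses every coordinate where they differ. The pigeonhole principle supplies enough such coordinates.

The ingredients are classical. Drawing a sparse parity in these two stages goes back at least to Kushilevitz et al. (2000); see also Calabro et al. (2003). Flipping one coefficient is the textbook argument for dense constraints, and the packing fact behind our pigeonhole step is the one Ermon et al. use. Our contribution is to arrange them into a direct proof.

## 2. Preliminaries

Arithmetic on bit vectors is modulo 2, and weight and distance are in the Hamming sense.

**Definition 1** (Ermon et al., 2014). A random function $H:\{0,1\}^n\to\{0,1\}^m$ is $(\epsilon,q)$-AU (Average Universal) if each $H(x)$ is uniformly distributed and, for every $S\subseteq\{0,1\}^n$ of size $q$ and all $y,y'\in\{0,1\}^m$,

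$$\sum_{\substack{x,x'\in S\\ x\ne x'}}\Pr[H(x)=y,\ H(x')=y']\le q(q-1)\frac{\epsilon}{2^m}.$$

**Definition 2.** For $0\le f\le 1/2$, a function from the family $\mathcal H^f$ is $H(x)=Ax+b$. The entries of $A\in\{0,1\}^{m\times n}$ are independent and equal 1 with probability $f$, and $b\in\{0,1\}^m$ is uniform and independent of $A$.

Let $d_1\le d_2\le\dots\le d_{2^n-1}$ list the weights of the nonzero vectors of $\{0,1\}^n$, so that the value $w$ occurs $\binom nw$ times. We abbreviate

$$r(w)=\left(\tfrac12+\tfrac12(1-2f)^w\right)^m.$$

## 3. Average Universality of Sparse Parity Constraints

**Theorem 1.** *For $2\le q\le 2^n$ and $0\le f\le 1/2$, the family $\mathcal H^f$ is $(\bar\epsilon,q)$-AU, where*

$$\bar\epsilon=\bar\epsilon(n,m,q,f)=\frac1{q-1}\sum_{k=1}^{q-1}r(d_k).$$

*Proof.* Each $H(x)$ is uniform because $b$ is. Draw $A$ by *marking* each entry independently with probability $2f$, then filling the marked entries with fair coins and the others with 0.

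Fix $S,y,y'$ and $x\in S$. List the other points of $S$ as $x_1,\dots,x_{q-1}$, nearest to $x$ first. Since $x+x_k$ has the largest weight among the $k$ distinct nonzero vectors $x+x_1,\dots,x+x_k$, the points $x$ and $x_k$ differ in at least $d_k$ coordinates.

Condition on the marks, and consider the pair of bits $(H(x)_i,H(x_k)_i)$ produced by row $i$. Flipping the coin $b_i$ changes both bits, so no value of the pair has probability above $1/2$. If the row has a mark where $x$ and $x_k$ differ, flipping that coin changes exactly one bit, and the two flips together show that all four values have probability $1/4$. The row lacks such a mark with probability at most $(1-2f)^{d_k}$. As the rows are independent,

$$\Pr[H(x)=y,\ H(x_k)=y']\le\left(\tfrac14+\tfrac14(1-2f)^{d_k}\right)^m=2^{-m}r(d_k).$$

Sum over $k$ and over the $q$ choices of $x$. □

This contains Theorem 3 of Ermon et al. (2014) in full. With $|S|=q$, as Definition 1 requires, their constant is

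$$\epsilon=\frac1{q-1}\sum_{w=1}^{w^*}\binom nw r(w),\qquad w^*=\min\Big\{w \;\Big|\; \sum_{j=1}^w\binom nj\ge q\Big\}.$$

Their sum is $r(d_1)+\dots+r(d_K)$ with $K=\sum_{j=1}^{w^*}\binom nj\ge q$. Ours stops after $q-1$ terms, so $\bar\epsilon\le\epsilon$. We do not claim this sharpening as new: a partly filled last shell appears, for example, in Achlioptas & Theodoropoulos (2017, Section 8).

Table 1 compares the proof with the original and with its shortening by Gallager's identity, $\mathrm E(-1)^{a\cdot z}=(1-2f)^{|z|}$ for a row $a$ of $A$.

*Table 1. Steps in the three proofs.*

| Step | Original proof | With Gallager's identity | This proof |
|---|---|---|---|
| Offset $b$ | Eliminated, leaving $A(x+x')=y+y'$ | Same | One of the two coins |
| Law of $A(x+x')$ | Markov chains and eigenvalues | Expected product of signs | Not computed |
| Worst $y,y'$ | Maximize the exact formula | Same | Not needed |
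| Worst $S$ | Distance profile and monotone rearrangement | Same | Pigeonhole for each term |

Gallager's identity shortens the second step but keeps all four. Here the first three become one symmetry argument, and the fourth becomes one sentence. Both earlier proofs are elementary, so the gain lies in the steps removed.

### 3.1. Other Row Distributions

The distribution of the marks within a row entered only through the probability of missing a set of coordinates. We therefore need no independence among those marks, and collision probabilities need not be a function of distance.

**Proposition 1.** *Let the rows of $A$ independently choose sets of marked positions $R_1,\dots,R_m$, with fair coins in the marked positions and 0 elsewhere. Suppose that $\Pr[R_i\cap D=\emptyset]\le g_i(w)$ for every set $D$ of at least $w$ coordinates. Then Theorem 1 holds with $r(w)=\prod_{i=1}^m\frac{1+g_i(w)}2$.*

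*Proof.* In the proof of Theorem 1, use $g_i(d_k)$ in place of $(1-2f)^{d_k}$ for row $i$. □

For example, mark a uniformly random set of exactly $t=\lceil 2fn\rceil$ positions in each row, and reveal the coordinates of $D$ one at a time. As long as no mark has appeared, the next coordinate is marked with probability at least $t/n\ge 2f$. Hence $g_i(w)=(1-2f)^w$ is valid. We obtain the same $\bar\epsilon$, and no constraint involves more than $t$ variables.

## 4. Discrete Integration With Sparse Constraints

Ermon et al. (2014, Theorem 4) apply their result to estimating $Z=\sum_x\psi(x)$ for a weight function $\psi:\{0,1\}^n\to[0,\infty)$. For completeness, we derive this application too. Nothing in this section is needed for Theorem 1.

Choose densities $f_1,\dots,f_n\in[0,1/2]$ such that

$$(2^{i+2}-1)\,\bar\epsilon(n,i,2^{i+2},f_i)\le 31/5\qquad(1\le i\le n-2).\tag{1}$$

The choice $f_i=1/2$ always qualifies. Since $\bar\epsilon\le\epsilon$, so does every density selected by the original algorithm.

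**Algorithm 1** SPARSE-WISH (Ermon et al., 2014), with $T$ trials per level

1. Set $M_0=\max_x\psi(x)$.
2. For each level $i=1,\dots,n$, draw $T$ independent functions $H$ from $\mathcal H^{f_i}$ with $i$ rows. For each, maximize $\psi$ over the cell $H^{-1}(0)$, counting an empty cell as 0. Let $M_i$ be a median of these $T$ maxima.
3. Return $\hat Z=M_0+\sum_{i=1}^n2^{i-1}M_i$.

We use the following form of the inequality of Hoeffding (1963). If $T$ independent trials each succeed with probability at least $1/2+\gamma$, where $\gamma>0$, then the probability of at most $T/2$ successes is at most $e^{-2\gamma^2T}$.

**Theorem 2.** *Let $0<\Delta<1$ and $T\ge162\ln(3/\Delta)$. Algorithm 1 makes $nT+1$ optimization queries, and $Z/16\le\hat Z\le16Z$ with probability at least $1-\Delta$.*

*Proof.* The case $Z=0$ is trivial, so assume $Z>0$. Put $p=e^{-T/162}\le\Delta/3$. As in Ermon et al. (2013), we view $Z$ as the area under a tail curve. For $0\le u<M_0$, define

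$$S_u=\{x\mid\psi(x)>u\},\qquad N=|S_u|\ge1,\qquad I_i=\mathbf 1[M_i>u],\qquad \hat N=1+\sum_{i=1}^n2^{i-1}I_i.$$

Then $Z=\int_0^{M_0}N\,du$ and $\hat Z=\int_0^{M_0}\hat N\,du$. Call a trial a *hit* if its cell meets $S_u$. At level $i$, the event $I_i=1$ forces at least $T/2$ hits, and $I_i=0$ forces at most $T/2$.

*Underestimation.* Suppose that $2^{i+2}\le N$. Fix $2^{i+2}$ points of $S_u$, and let $X$ count those in the cell of one trial at level $i$. Theorem 1 and (1) give $\mathrm E X=4$ and $\mathrm E X^2\le4(1+31/5)$. By Cauchy–Schwarz,

$$\Pr[X>0]\ge\frac{(\mathrm EX)^2}{\mathrm EX^2}\ge\frac59.$$

Hoeffding's inequality with $\gamma=1/18$ now gives $\Pr[I_i=0]\le p$.

This applies to all $1\le i\le j$, where $j=\max\{0,\lfloor\log_2N\rfloor-2\}$. Thus $L=2^{-j}\sum_{i=1}^j2^{i-1}(1-I_i)$ lies in $[0,1]$ and has mean at most $p$. Moreover,

$$\hat N\ge2^j(1-L)\ge N(1-L)/8.$$

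Integrating gives $\hat Z\ge(Z-U)/8$, where $U=\int_0^{M_0}NL\,du\ge0$ has mean at most $pZ$. By Markov's inequality, $\Pr[\hat Z<Z/16]\le\Pr[U>Z/2]\le2p$.

*Overestimation.* The initial 1 and the levels with $2^i<8N$ contribute less than $8N$ to $\hat N$ in total. At every other level, $\theta_i=4N2^{-i}\le1/2$. By uniformity, a hit has probability at most $N2^{-i}$, so a union bound over subsets of the trials gives

$$\Pr[I_i=1]\le2^T(N2^{-i})^{T/2}=\theta_i^{T/2}.$$

Since $2^{i-1}=2N/\theta_i$ and $T\ge4$, the expected contribution of these levels is at most

$$2N\sum_{i:\,2^i\ge8N}\theta_i^{T/2-1}\le2N\sum_{s\ge1}2^{-s(T/2-1)}\le8N\,2^{-T/2}\le8Np.$$

Integrating gives $\hat Z\le8Z+V$, where $V\ge0$ has mean at most $8pZ$. Hence $\Pr[\hat Z>16Z]\le p$. The total failure probability is at most $3p\le\Delta$. □

Thus $O(n\ln(3/\Delta))$ queries suffice. The original algorithm takes $T=\lceil\alpha^{-1}\ln(1/\Delta)\ln n\rceil$ with $\alpha\le0.0042$, which meets our hypothesis whenever $n\ge6$ and $\Delta\le1/2$. For other parameters, Theorem 2 should be used with its own $T$. The factor $\ln n$ is unnecessary because the proof takes no union bound over levels. Achlioptas & Theodoropoulos (2017) obtain a similar saving for unweighted counting by using nested cells.

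## 5. Conclusion

Sparse parity constraints are Average Universal for the same reason that dense ones are pairwise independent. Together with the random offset, one fair coefficient at a coordinate where two points differ makes their hash bits independent. Counting such coordinates by the pigeonhole principle gives the full bound of Ermon et al. (2014).

## References

Achlioptas, D. and Theodoropoulos, P. Probabilistic model counting with short XORs. In *SAT*, 2017. arXiv:1707.09467.

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. The complexity of unique $k$-SAT: An isolation lemma for $k$-CNFs. In *CCC*, 2003.

Ermon, S., Gomes, C. P., Sabharwal, A., and Selman, B. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *ICML*, 2013. arXiv:1302.6677.

Ermon, S., Gomes, C. P., Sabharwal, A., and Selman, B. Low-density parity constraints for hashing-based discrete integration. In *ICML*, PMLR 32(1):271–279, 2014.

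Gallager, R. G. *Low-Density Parity-Check Codes*. MIT Press, 1963.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Kushilevitz, E., Ostrovsky, R., and Rabani, Y. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2):457–474, 2000.

MacKay, D. J. C. Good error-correcting codes based on very sparse matrices. *IEEE Transactions on Information Theory*, 45(2):399–431, 1999.

Meel, K. S. and Akshay, S. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020. arXiv:2004.14692.

Valiant, L. and Vazirani, V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

Zhao, S., Chaturapruek, S., Sabharwal, A., and Ermon, S. Closing the gap between short and long XORs for model counting. In *AAAI*, 2016. arXiv:1512.08863.
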